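# Fat-Shattering Determines All Polynomial Rates Faster than 1/n for the Split Feasibility Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many half-space relaxations are needed to solve the split feasibility problem $x\in C$, $Ax\in Q$ in Banach spaces. The bounded convex set $C$ and the operator $A$ are known. The set $Q$ is a level set of a 1-Lipschitz convex function, and only queries for its values and subgradients are counted. For every $\beta>1$, we prove that the optimal residual after $n$ queries is $O(n^{-\beta})$ if and only if the fat-shattering widths of $A(C)$ are $O(n^{-\beta})$. There is no logarithmic loss, no dependence on the dimension and no assumption on the norm. The same holds for Lipschitz convex minimization and for randomized methods. For deterministic methods, the equivalence fails for every $0<\beta<1$. This answers a question of Sridharan for all polynomial exponents other than $1$. Applications to weighted $\ell_1$ balls and Sobolev balls are included.

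**Keywords:** split feasibility problem; relaxed CQ algorithm; oracle complexity; fat-shattering dimension; Wills functional

## 1. Introduction

This paper is concerned with the split feasibility problem (SFP), which asks for a point

$$x^*\in C\ \text{ such that }\ Ax^*\in Q, \tag{1}$$

where $C\subset X$ and $Q\subset Y$ are convex subsets of real Banach spaces and $A:X\to Y$ is a bounded linear operator. The problem goes back to Censor and Elfving [1]. In Euclidean spaces, Byrne [2] solved it by the CQ algorithm, which projects onto $C$ and $Q$. For level sets, Yang [3] replaced these sets by half-spaces $C_n$ and $Q_n$. If $Q=\{y:q(y)\le0\}$, then

$$Q_n=\{y: q(Ax_n)+\eta_n(y-Ax_n)\le 0\},\qquad \eta_n\in\partial q(Ax_n). \tag{2}$$

Much later work has tried to make this relaxed algorithm faster. López et al. [4] used a self-adaptive step size, and Qu and Xiu [5] used a line-search. Suantai, Kesornprom and Cholamjiak [6] combined the two in Hilbert spaces as follows.

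**Algorithm 1.** *With $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$, set*

$$y_n=P_{C_n}(x_n-\alpha_n\nabla f_n(x_n)),\qquad x_{n+1}=y_n-\frac{\beta_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\theta_n}\nabla f_n(y_n),$$

*where $\alpha_n$ comes from a line-search, $0<\beta_n<4$ and $0<\theta_n<1$.*

They proved weak convergence and compared four relaxed CQ algorithms by their iteration counts. All four learn about $Q$ in the same way, through one half-space (2) per iteration. This raises a question that does not refer to any step size: for given $A$ and $C$, how small can the residual $\max\{q(Ax),0\}$ be made with $n$ such half-spaces? Residuals are often measured in non-Euclidean norms, so we ask this in Banach spaces, where the SFP was studied by Schöpfer et al. [7].

This is a question of oracle complexity in the sense of Nemirovsky and Yudin [8]. Srebro and Sridharan [9] showed that the fat-shattering dimension is a lower bound for the complexity of Lipschitz convex minimization. Sridharan [10] (Section 10.1.2, Q3) asked whether it determines the complexity up to constants.

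The closest result is due to Bullins et al. [11]. They proved a general upper bound in terms of the larger *sequential* fat-shattering dimension. They also found the rates, up to logarithms, for $\ell_p$ balls with $\ell_q$ norms and for Sobolev balls of low smoothness. The approximation problem on which their analysis rests has no rate faster than $1/n$. Efficient and accelerated methods for $\ell_p$ balls were given in [12–14].

In this work, we treat the rates faster than $1/n$, for all bounded convex sets and all norms. We prove that the ordinary fat-shattering dimension determines each rate $n^{-\beta}$ with $\beta>1$, up to a constant depending only on $\beta$ (Theorem 1). For smooth $q$, the corresponding deterministic rate is determined up to one logarithm (Theorem 2). For $\beta<1$, the answer to Sridharan's question is negative (Theorem 3). These results count queries, and we make no claim about arithmetic cost.

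The main step is to construct a Euclidean norm that dominates a multiple of the given norm and in which a finite-dimensional approximation of $A(C)$ has a small Wills functional. It is a dimension-free relative of a factorization theorem of Dadush et al. [15] for vector balancing, which loses logarithms of the dimension. We also use the dimension-halving argument of Milman and Pisier [16]. Our algorithm is a weighted center-of-gravity method. Gaussian weights were used in this way by Bubeck et al. [17], and Mourtada [18] related the Wills functional to covering numbers.

## 2. Preliminaries

Let $C$ be nonempty, bounded and convex, and put $K=A(C)$. A *method with $n$ queries* knows $A$, $C$ and $n$. It chooses $y_1,\dots,y_n\in Y$ successively, receives each time $q(y_i)$ and a subgradient selected by the oracle, and returns $x\in C$. We use three minimax errors over convex 1-Lipschitz functions $q:Y\to\mathbb R$.

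- $r_n$ is the optimal worst-case residual of deterministic methods, over those $q$ for which (1) has a solution.
- $r_n^{\rm ran}$ is the same for the expected residual of randomized methods.
- $r_n^{\min}$ is the optimal worst-case value of $q(Ax)-\inf_Kq$ for deterministic methods, over all $q$.

Clearly, $r_n^{\rm ran}\le r_n\le r_n^{\min}$. The error of randomized minimization also lies between $r_n^{\rm ran}$ and $r_n^{\min}$.

A set $G\subset Y^*$ is *norming* if $\|y\|=\sup_{g\in G}|g(y)|$ for all $y$. Functionals $g_1,\dots,g_n$ are *shattered with margin $\varepsilon$* if there is $b\in\mathbb R^n$ such that, for every $\sigma\in\{\pm1\}^n$, some $z_\sigma\in K$ satisfies

$$\sigma_i(g_i(z_\sigma)-b_i)\ge\varepsilon,\qquad i=1,\dots,n. \tag{3}$$

The *fat-shattering width* $\varphi_n(G)$ is the supremum of these margins over $g_1,\dots,g_n\in G$. It is the inverse function of the fat-shattering dimension. We write $\varphi_n$ when $G$ is the whole dual unit ball. By convexity and separation, (3) implies that the image of $K$ under $(g_1,\dots,g_n)$ contains the cube $b+[-\varepsilon,\varepsilon]^n$.

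Below, $B$ is a Euclidean unit ball, $Z$ is a standard Gaussian vector, and $N(D,D')$ is the least number of translates of $D'$ covering $D$.

**Lemma 1** ([19], Theorem 1.3). *Let $F$ be a class of real functions on a set, and let $v(F,t)$ be the largest number of points that $F$ shatters with margin $t/2$. Suppose that $v(F,at)\le\frac12v(F,t)$ for some $a>1$ and all $t>0$. Then, for every finitely supported probability measure $\mu$, a $t$-separated subset of $F$ in $L_2(\mu)$ has at most $\exp(c_av(F,ct))$ elements. Here $c>0$ is absolute and $c_a$ depends only on $a$.*

**Lemma 2** ([20], Chapter 7). *Let $0<p<2$. Every symmetric convex body $L\subset\mathbb R^d$ has a centered ellipsoid $\mathcal E$ such that*

$$\max\{N(L,t\mathcal E),N(\mathcal E,tL)\}\le\exp(c_p\,d\,t^{-p}),\qquad t\ge1.$$

**Lemma 3** ([21], Lemma 5.12, and [22]).

*(i) For a log-concave probability density, every closed half-space containing the barycenter has probability at least $1/e$.*

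*(ii) For any vectors $v_1,\dots,v_n$, the probability that $|\langle v_i,Z\rangle|\le2|v_i|$ for all $i$ is at least $0.95^n$.*

For a nonempty bounded subset $D$ of a $d$-dimensional Euclidean space, the *Wills functional* and its logarithm are

$$W(D)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(y,D)^2/2}\,dy,\qquad \Lambda(D)=\log W(D).$$

**Lemma 4.** *The following hold.*

*(i) $W$ is monotone, invariant under isometric embeddings, multiplicative on orthogonal products and subadditive on unions.*

*(ii) $\Lambda(D)\le\mathbb E\sup_{y\in D}\langle Z,y\rangle\le c\int_0^{\operatorname{diam}D}\sqrt{\log N(D,rB)}\,dr$.*

*(iii) $\Lambda(u\sqrt d\,B)\le\frac d2\log(e(1+u^2))$ for $u>0$.*

*(iv) If $D$ is compact and convex and $T$ is linear, then $\Lambda(TD)\le\max\{1,\|T\|\}\Lambda(D)$.*

*(v) If orthogonal projections $\Pi_i$ and weights $c_i>0$ satisfy $\sum_ic_i\Pi_i=I$, then $\Lambda(D)\le\sum_ic_i\Lambda(\Pi_iD)$.*

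**Proof.** Part (i) follows from the definition. Part (ii) consists of the McMullen–Vitale inequality [23] and Dudley's inequality ([20], Chapter 5). For (iii), use

$$|y|^2\le(1+u^2)\big(\operatorname{dist}(y,u\sqrt dB)^2+d\big)$$

and integrate.

For $\|T\|\le1$, part (iv) is the contraction principle for $W$ [18,24]. Moreover, $\operatorname{dist}(y,\lambda D)$ is jointly convex in $y$ and $\lambda\ge0$. By Prékopa's theorem, $\lambda\mapsto\Lambda(\lambda D)$ is concave. It vanishes at $0$, so $\Lambda(\lambda D)\le\lambda\Lambda(D)$ for $\lambda\ge1$. This gives (iv) in general.

For (v), note that $\operatorname{dist}(y,D)^2\ge\sum_ic_i\operatorname{dist}(\Pi_iy,\Pi_iD)^2$ and $\sum_ic_i\operatorname{rank}\Pi_i=d$. Now apply the geometric Brascamp–Lieb inequality [25],

$$\int\prod_if_i(\Pi_iy)^{c_i}\,dy\le\prod_i\Big(\int_{\operatorname{ran}\Pi_i}f_i\Big)^{c_i}.$$

Inequalities of this kind for $W$ appear in [26]. □

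## 3. Main Results

Throughout this section, we make the following assumptions.

(A1) $C$ is nonempty, bounded and convex, and $G\subset Y^*$ is norming.

(A2) There are $1<\beta\le\gamma$ and positive numbers $a_k\ge\varphi_k(G)$ such that $k^\beta a_k$ is nonincreasing and $k^\gamma a_k$ is nondecreasing.

The main example is $a_k=ak^{-\beta}$. The constants $c_1,c_2,\dots$ and those implied by $\lesssim$ depend only on $\beta$ and $\gamma$, unless stated otherwise.

Our algorithm uses a polytope $K_0\subset K$ and a Euclidean norm $|\cdot|$ on $Y_0=\operatorname{span}K_0$. Both will be chosen later.

**Algorithm 2.** *Let $\rho(y)=\exp(-\operatorname{dist}(y,K_0)^2/2)$, with the Euclidean distance, and let $\Omega_1=Y_0$. For $i=1,\dots,n$, compute*

$$\bar y_i=\frac{\int_{\Omega_i}y\rho(y)\,dy}{\int_{\Omega_i}\rho(y)\,dy},\qquad y_i=P_{K_0}\bar y_i.$$

*Obtain $\eta_i\in\partial q(y_i)$, and let $\hat\eta_i\in Y_0$ represent its restriction to $Y_0$. Put*

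$$v_i=\hat\eta_i+|\hat\eta_i|\frac{\bar y_i-y_i}{|\bar y_i-y_i|},\qquad \Omega_{i+1}=\{y\in\Omega_i:\langle v_i,y-\bar y_i\rangle<0\}.$$

*The fraction is zero if $\bar y_i=y_i$, and $\Omega_{i+1}=\Omega_i$ if $v_i=0$. Return $x\in C$ such that $Ax$ is a point $y_i$ with the smallest value of $q$.*

The second term of $v_i$ is a device for handling constraints known from online learning [27].

**Lemma 5.** *Suppose that $\|y\|\le\kappa|y|$ on $Y_0$ and $\Lambda(K_0)\le n/3$. Whatever functionals $\eta_i$ of norm at most one are supplied to Algorithm 2, we have*

$$\min_{i\le n}\eta_i(y_i-z)\le4\kappa\qquad\text{for all }z\in K_0.$$

**Proof.** We have $|\hat\eta_i|\le\kappa$ and $|v_i|\le2\kappa$. For $z\in K_0$, the projection inequality $\langle\bar y_i-y_i,y_i-z\rangle\ge0$ gives

$$\langle v_i,\bar y_i-z\rangle\ge\eta_i(y_i-z)+\langle\hat\eta_i,\bar y_i-y_i\rangle+|\hat\eta_i||\bar y_i-y_i|\ge\eta_i(y_i-z).$$

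Suppose that the claim fails for $z$. Then $\langle v_i,\bar y_i-z\rangle>2|v_i|$ for every $i$. Hence all $v_i$ are nonzero, and $\Omega_{n+1}$ contains

$$z+\{y:|\langle v_i,y\rangle|\le2|v_i|\text{ for all }i\}.$$

Since $\rho(z+y)\ge e^{-|y|^2/2}$ and $\rho$ is log-concave, Lemma 3 yields

$$0.95^n\le(2\pi)^{-\dim Y_0/2}\int_{\Omega_{n+1}}\rho\le(1-1/e)^ne^{n/3}<0.89^n,$$

a contradiction. □

The next four lemmas produce a Euclidean norm with $\kappa\lesssim a_n$. For a finitely supported probability measure $\mu$ on $G$, put $|y|_\mu^2=\sum_g\mu(g)g(y)^2$.

**Lemma 6.** *For all $\mu$ and $k\ge1$, the set $K-K$ is a union of at most $4^k$ sets of $|\cdot|_\mu$-diameter at most $c_1a_k$. Moreover, $K$ is totally bounded in $Y$.*

**Proof.** Regard $F=K\times\prod_k[-a_k,a_k]$ as a class of functions on the disjoint union of $G$ and $\mathbb N$. Put $v(t)=\#\{k:2a_k\ge t\}$. By (A2),

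$$v(t)\le v(F,t)\le2v(t),\qquad v(4^\gamma t)\le v(t)/4.$$

Thus Lemma 1 applies with $a=4^\gamma$. Since $v(3\cdot4^{\gamma j}a_k)\le4^{-j}k$ for all $j\ge0$, there is $t\lesssim a_k$ such that every $t$-separated subset of $(K,|\cdot|_\mu)$ has at most $2^k$ elements. A maximal such subset is a $t$-net, and the first claim follows.

Suppose that $K$ contains an infinite sequence whose mutual distances exceed $\delta>0$. Fix $k$ and $\tau>0$. By the pigeonhole principle, we can choose successively $z_j\in K-K$ and $g_j\in G$, for $j\le k$, such that

$$|g_i(z_j)|\le\tau\quad(i<j),\qquad |g_j(z_j)|>\delta.$$

All entries $g_i(z_j)$ are bounded by $\operatorname{diam}K$. For small $\tau$, we therefore have $|\det(g_i(z_j))|\ge\delta^k/2$. The image of $K-K$ under $(g_1,\dots,g_k)$ then has volume at least $(2\delta)^k/(2\cdot k!)$.

By the first claim, with $\mu$ uniform on the $g_i$, this image is covered by $4^k$ Euclidean balls of radius $c_1a_k\sqrt k$. Comparing volumes gives $\delta\lesssim ka_k$. This is impossible for large $k$, since $\beta>1$. □

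**Lemma 7.** *Let $0<p<2$, $0<\theta\le2p/(2+p)$ and $u>0$. Suppose that $D\subset\mathbb R^m$ satisfies*

$$N(D,tu\sqrt m\,B)\le\exp(cmt^{-p}),\qquad t\ge1.$$

*Then $\Lambda(D)\lesssim mu^\theta$, with a constant depending only on $c$, $p$ and $\theta$.*

**Proof.** If $u\ge1$, take $t=1$. Lemma 4(i),(iii) gives

$$\Lambda(D)\le cm+\tfrac m2\log(e(1+u^2))\lesssim mu^\theta.$$

Let $u<1$ and $t\ge1$. Split $D$ into at most $\exp(cmt^{-p})$ pieces of diameter at most $2tu\sqrt m$. For $0<s<1$, the volumetric bound gives $\log N(D,su\sqrt mB)\le cm+m\log(3/s)$. By Lemma 4(ii), every piece $D'$ satisfies

$$\Lambda(D')\lesssim um\Big(1+\int_1^{2t}s^{-p/2}\,ds\Big)\lesssim um\,t^{1-p/2}.$$

Hence $\Lambda(D)\lesssim m(t^{-p}+ut^{1-p/2})$. Choosing $t=u^{-2/(2+p)}$ gives $\Lambda(D)\lesssim mu^{2p/(2+p)}\le mu^\theta$. □

**Lemma 8.** *Let $L$ be a compact symmetric convex subset of a finite-dimensional Euclidean space $E$. Suppose that, for every $k$, it is a union of at most $4^k$ sets of diameter at most $c_1a_k$. Then, for every $n$, there is a positive definite operator $S$ on $E$ with*

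$$\Lambda(S^{1/2}L)\le n/9,\qquad \operatorname{tr}S^{-1}\le(c_2a_n)^2. \tag{4}$$

**Proof.** Put $\zeta=(\beta-1)/2$. Since $\beta-\zeta>1$, we can fix $p<2$ such that $\theta=2p/(2+p)$ satisfies

$$\theta(\beta-\zeta)>1. \tag{5}$$

Embed $E$ in $\mathbb R^{2^J}$ and put $\tilde L=L+a_{2^J}B$. This is a convex body. For $k\le2^J$, it satisfies the covering hypothesis with $c_1+2$ in place of $c_1$, and so do all its orthogonal projections.

We first construct an orthogonal decomposition $\mathbb R^{2^J}=F_0\oplus\dots\oplus F_J$, with dimensions $m_0=1$ and $m_j=2^{j-1}$ for $j\ge1$, such that

$$N(P_{F_j}\tilde L,\ tc_3a_{m_j}B)\le\exp(c_3m_jt^{-p}),\qquad t\ge1. \tag{6}$$

Let $V$ be the subspace that remains to be split, and let $\dim V=2m$. Take the ellipsoid $\mathcal E$ of Lemma 2 for $P_V\tilde L$, and let $s$ be its $m$-th largest semiaxis. The ellipsoid is covered by $e^{2c_pm}4^m$ balls of radius $(c_1+2)a_m$. Its projection onto its $m$ longest axes contains a ball of radius $s$. Comparing $m$-dimensional volumes gives $s\lesssim a_m$.

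Let $F$ be the span of the $m$ shortest axes. Then $P_F\mathcal E\subset sB$, so Lemma 2 gives (6) for $F$. Continue with the orthogonal complement of $F$ in $V$. At the end, a line $F_0$ remains. The projection of $\tilde L$ onto it is an interval of length at most $4(c_1+2)a_1$, so (6) holds there too.

Next, put $\omega_j=\min\{m_j/n,n/m_j\}$. For every $s>0$, the sum $\sum_j\omega_j^s$ is bounded in terms of $s$ alone. For $h\ge1$, let $T$ act on $F_j$ as multiplication by

$$t_j=\frac{\sqrt{m_j}}{h\,a_n\,\omega_j^{\zeta}}.$$

Then

$$\operatorname{tr}T^{-2}=h^2a_n^2\sum_j\omega_j^{2\zeta}\lesssim h^2a_n^2. \tag{7}$$

By (6), Lemma 7 applies to $D_j=t_jP_{F_j}\tilde L$ with $u_j=c_3a_{m_j}/(ha_n\omega_j^\zeta)$. If $m_j\ge n$, then $a_{m_j}/a_n\le\omega_j^\beta$, and so

$$\Lambda(D_j)\lesssim nh^{-\theta}\omega_j^{\theta(\beta-\zeta)-1}.$$

If $m_j<n$, then $a_{m_j}/a_n\le\omega_j^{-\gamma}$. Using the exponent $\theta'=\min\{\theta,1/(2\gamma+2\zeta)\}$ in Lemma 7, we get

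$$\Lambda(D_j)\lesssim nh^{-\theta'}\omega_j^{1/2}.$$

The set $TL$ lies in the orthogonal product of the $D_j$. By (5) and Lemma 4(i), $\Lambda(TL)\lesssim nh^{-\theta'}$. Fix $h$, depending only on $\beta$ and $\gamma$, so that $\Lambda(TL)\le n/9$.

Finally, define $S$ on $E$ by $\langle Sy,y\rangle=|Ty|^2$. Then $S^{1/2}L$ is isometric to $TL$. Eigenvalue interlacing gives $\operatorname{tr}S^{-1}\le\operatorname{tr}T^{-2}$, and (4) follows from (7). □

Applied to $|\cdot|_\mu$, Lemma 8 controls the functionals in $G$ only on average. The next lemma controls all of them at once.

**Lemma 9.** *For every polytope $K_0\subset K$ and every $n$, there is a Euclidean norm $|\cdot|$ on $Y_0=\operatorname{span}K_0$ such that $\|y\|\le4c_2a_n|y|$ and $\Lambda(K_0)\le n/3$.*

**Proof.** By compactness, there is a finite set $G_0\subset G$ with $\|y\|\le2\max_{g\in G_0}|g(y)|$ on $Y_0$. Fix coordinates on $Y_0$ and put $\varepsilon=c_2a_n$. For a positive semidefinite quadratic form $S$, write $\Lambda[S]=\Lambda(S^{1/2}K_0)$. This number does not depend on the coordinates. Let

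$$\mathcal S=\{S\succ0:\Lambda[S]\le n/9\}.$$

If $\mu$ has support $G_0$, then $|\cdot|_\mu$ is a Euclidean norm on $Y_0$. In orthonormal coordinates for it, $\sum_g\mu(g)gg^{\mathsf T}=I$. Lemmas 6 and 8, with $L=K_0-K_0$, therefore give $S\in\mathcal S$ such that

$$\sum_{g\in G_0}\mu(g)\,g^{\mathsf T}S^{-1}g\le\varepsilon^2. \tag{8}$$

We claim that some finite convex combination $H=\sum_i\lambda_iS_i^{-1}$, with $S_i\in\mathcal S$, satisfies

$$g^{\mathsf T}Hg<2\varepsilon^2\qquad\text{for all }g\in G_0. \tag{9}$$

Otherwise, separation in $\mathbb R^{G_0}$ gives a probability measure $\mu_0$ with $\sum_g\mu_0(g)g^{\mathsf T}S^{-1}g\ge2\varepsilon^2$ for all $S\in\mathcal S$. This contradicts (8) for any probability measure $\mu\ge\frac23\mu_0$ with support $G_0$.

Choose coordinates in which $H=I$, and define

$$R_i=(I+S_i^{-1})^{-1},\qquad M=\sum_i\lambda_iR_i.$$

The scalar inequality $(1+t)^{-1}\ge(3-t)/4$ for $t\ge0$ gives $M\succeq(3I-H)/4=I/2$. Consequently,

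$$R_i\preceq S_i,\qquad R_i\preceq I\preceq2M. \tag{10}$$

We take $|y|^2=y^{\mathsf T}My$. By (9), $|g(y)|\le2\varepsilon|y|$ for $g\in G_0$, so $\|y\|\le4\varepsilon|y|$.

It remains to bound $\Lambda[M]$. Change coordinates so that $M=I$. Then $\sum_i\lambda_iR_i=I$, and (10) gives $R_i\preceq S_i$ and $R_i\preceq2I$. Let $\Pi_i(t)$ be the spectral projection of $R_i$ for the eigenvalues larger than $t$. We have

$$\sum_i\lambda_i\int_0^2\Pi_i(t)\,dt=I,\qquad \Pi_i(t)\preceq R_i/t\preceq S_i/t.$$

The integrals are finite sums, because each $\Pi_i(t)$ is piecewise constant. Lemma 4(v), followed by Lemma 4(iv), yields

$$\Lambda[M]\le\sum_i\lambda_i\int_0^2\Lambda[\Pi_i(t)]\,dt\le\frac n9\int_0^2\max\{1,t^{-1/2}\}\,dt=\frac n3.\qquad\square$$

We can now prove the main theorem.

**Theorem 1.** *Assume (A1) and (A2). Then, for all $n\ge1$,*

$$\tfrac12\varphi_{4n+4}(G)\le r_n^{\rm ran}\le r_n\le r_n^{\min}\le c_4a_n,$$

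*where $c_4$ depends only on $\beta$ and $\gamma$. The upper bound is achieved by Algorithm 2. The lower bound does not need (A2).*

**Proof.** By Lemma 6, $K$ contains a finite $a_n$-net. Let $K_0$ be its convex hull, and run Algorithm 2 with the norm of Lemma 9. Put $c_4=16c_2+1$. By Lemma 5, for arbitrary functionals $\eta_i$ of norm at most one,

$$\min_{i\le n}\eta_i(y_i-z)\le c_4a_n\qquad\text{for all }z\in K. \tag{11}$$

If $\eta_i\in\partial q(y_i)$, then $q(y_i)-q(z)\le\eta_i(y_i-z)$. Hence $r_n^{\min}\le c_4a_n$.

The lower bound follows the ideas of [9,28]. Let $m=4n+4$, and let $g_1,\dots,g_m\in G$ satisfy (3) with $\varepsilon>0$. Put $\xi_i(y)=g_i(y)-b_i$. For uniformly random signs $\sigma$, define

$$q_\sigma(y)=\max_{i\le m}(\varepsilon-\sigma_i\xi_i(y)).$$

This function is convex and 1-Lipschitz, and $q_\sigma(z_\sigma)\le0$.

At a query $y$, the oracle inspects the indices in decreasing order of $|\xi_i(y)|$, breaking ties by index. It stops at the first $i$ with $\sigma_i\xi_i(y)\le0$, or at the last index if there is none. This index attains the maximum, and the oracle returns the value and $-\sigma_ig_i$. The answer depends only on the inspected signs.

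Each newly inspected sign stops the scan with conditional probability at least $1/2$. Treat the output $Ax$ as one more query. The expected total number of inspected signs is then at most $2(n+1)=m/2$. If $q_\sigma(Ax)<\varepsilon$, all $m$ signs have been inspected, which has probability at most $1/2$. Thus the expected residual is at least $\varepsilon/2$ for some $\sigma$. □

Taking $a_k=ak^{-\beta}$ gives the characterization announced above.

**Corollary 1.** *Assume only (A1), and let $\beta>1$. Each of $r_n^{\rm ran}$, $r_n$ and $r_n^{\min}$ is $O(n^{-\beta})$ if and only if $\varphi_n(G)=O(n^{-\beta})$. If $\varphi_n(G)\asymp n^{-\beta}$, all three are of exact order $n^{-\beta}$.*

In *sequential* shattering [29], $g_i$ and $b_i$ in (3) may depend on $\sigma_1,\dots,\sigma_{i-1}$.

**Corollary 2.** *If a uniformly bounded convex class of functions has fat-shattering dimension $O(\varepsilon^{-p})$ with $0<p<1$, then its sequential fat-shattering dimension is also $O(\varepsilon^{-p})$.*

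**Proof.** Let $K$ be the class with the supremum norm, let $G$ consist of the point evaluations, and take $a_k=ak^{-1/p}$. Suppose that a tree of depth $n$ is shattered with margin $\varepsilon$. At step $i$ of Algorithm 2, choose $\sigma_i$ with $\sigma_i(g_i(y_i)-b_i)\le0$ and supply $\eta_i=-\sigma_ig_i$. Then $\eta_i(y_i-z_\sigma)\ge\varepsilon$ for every $i$. By (11), $\varepsilon\le c_4an^{-1/p}$. □

We next consider smooth constraints. The upper bound below uses the alternative between a deep cut and a descent step, as in [13]. The lower bound uses the local smoothing of Guzmán and Nemirovski [30].

**Theorem 2.** *Assume (A1) and (A2). Let $s_n$ be defined as $r_n$, but for convex $q$ with a 1-Lipschitz derivative. Then, for $n\ge2$,*

$$\frac{\varphi_{n+1}(G)^2}{n\log n}\lesssim s_n\lesssim\frac{a_n^2}{n}.$$

**Proof.** For the upper bound, by (A2) it suffices to use $2n$ queries. Put $\delta=c_4a_n$, and let $z^*\in K$ satisfy $q(z^*)\le0$. We maintain a point $w\in K$ and the current proposal $y$ of Algorithm 2. After $k-1$ descent steps, put $\theta=2/(k+1)$ and query $u=(1-\theta)w+\theta y$. The convex set

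$$D=\{z\in K:q(u)+q'(u)(z-u)\le0\}$$

contains $z^*$.

If the distance in $Y$ from $y$ to $D$ is at least $2\delta$, the Hahn–Banach theorem gives a unit functional $\eta$ with $\eta(y-z)\ge2\delta$ on $D$. We supply it to Algorithm 2. By (11), this happens fewer than $n$ times.

Otherwise, choose $z\in D$ with $\|z-y\|<2\delta$ and make the descent step $w^+=(1-\theta)w+\theta z$. Smoothness and convexity give

$$q(w^+)\le(1-\theta)q(w)+2\theta^2\delta^2.$$

Multiplying by $k(k+1)$ and summing shows that $q(w)\le8\delta^2/(k+1)$ after $k$ descent steps. Among $2n$ queries there are at least $n$ such steps, which proves the upper bound.

For the lower bound, let $m=n+1$ functionals satisfy (3), and put $\xi(y)=(g_i(y)-b_i)_{i\le m}$. Treat the output as the query $y_m$. At $y_t$, let $h_t$ be the signed, previously unused coordinate of $\mathbb R^m$ that is largest at $\xi(y_t)$. Put $\tau=\varepsilon/(4m)$, $\lambda=\tau/8$ and $r=2+\log m$, and define

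$$\psi_t(\xi)=\max_{s\le t}(h_s(\xi)-s\tau),\qquad \tilde\psi_t(\xi)=\min_{\xi'}\Big\{\psi_t(\xi')+\frac{\|\xi-\xi'\|_r^2}{2\lambda}\Big\}.$$

Since $\psi_t$ is 1-Lipschitz, the minimizer lies within $2\lambda$ of $\xi$, and $\psi_t-\lambda/2\le\tilde\psi_t\le\psi_t$. The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-smooth in $\ell_r$, and $\|\cdot\|_r\le e\|\cdot\|_\infty$. Hence $\tilde\psi_t$ is convex, and its derivative is $\ell$-Lipschitz for the maximum norm, where $\ell=e^2(r-1)/\lambda$.

The functions $\psi_t$ and $\psi_m$ agree within maximum-norm distance $\tau/2$ of $\xi(y_t)$. Thus $\tilde\psi_t$ and $\tilde\psi_m$ agree near that point. The oracle can therefore answer consistently with $q=(\tilde\psi_m\circ\xi+\varepsilon)/\ell$. By (3), $q\le0$ at some point of $K$, whereas

$$q(y_m)\ge\frac{\varepsilon-m\tau-\lambda/2}{\ell}\gtrsim\frac{\varepsilon^2}{m\log m}.\qquad\square$$

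## 4. Applications

In this section, implied constants may depend on the exponents and, in Example 2, on $d$.

**Example 1 (compressed sensing with a weighted constraint).** Let $\alpha>1/2$ and

$$C=\Big\{x\in\ell_1:\sum_kk^\alpha|x_k|\le t\Big\}.$$

Let $A$ map into any Banach space, with columns satisfying $\|Ae_k\|\le1$. Then

$$r_n^{\min}\lesssim t\,n^{-\alpha-1/2}. \tag{12}$$

To see this, let $g_1,\dots,g_n$ be shattered with margin $\varepsilon$. Give $\mathbb R^n$ the norm $n^{-1/2}\|\cdot\|_2$. The image of $K$ lies in the closed absolutely convex hull of vectors of norms at most $tk^{-\alpha}$, $k\ge1$. By the theorem of Ball and Pajor [31], such a hull is covered by $2^n$ balls of radius $O(tn^{-\alpha-1/2})$. The image contains a cube of half-side $\varepsilon$, so comparing volumes gives $\varepsilon\lesssim tn^{-\alpha-1/2}$. Theorem 1 yields (12).

The order in (12) is attained for $Y=\ell_1$ and $A=I$. Indeed, let $H$ be a Hadamard matrix of order $n=2^j$. The points $z_\sigma=tn^{-\alpha-3/2}H^{\mathsf T}\sigma$ belong to $C$ and shatter the rows of $H$ with margin $tn^{-\alpha-1/2}$.

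**Example 2 (Sobolev balls).** Let $C$ be the unit ball of $W^s_p((0,1)^d)$, where $s\in\mathbb N$ and $1\le p\le\infty$. Let $A$ be the embedding into $L_r$, where $2\le r\le\infty$ and $s/d+1/r>1$. Then

$$r_n^{\rm ran}\asymp r_n\asymp r_n^{\min}\asymp n^{-s/d-1/r}. \tag{13}$$

By Corollary 1, it suffices to estimate $\varphi_n$. Take $n$ smooth bumps of height $cn^{-s/d}$ on disjoint cubes of volume comparable to $1/n$. All their signed sums lie in $C$. Their norming functionals, supported on the cubes, show that $\varphi_n\gtrsim n^{-s/d-1/r}$.

Conversely, suppose that (3) holds. Since $s/d>1/p-1/r$, the set $K$ is covered by at most $2^{n/2}$ balls of radius $\delta\lesssim n^{-s/d}$ in $L_r$ [32]. One ball contains $z_\sigma$ for at least $2^{n/2}$ sign vectors. By the Sauer–Shelah lemma, these vectors realize all sign patterns on a set $I$ with $|I|\ge n/10$. Comparing opposite patterns gives

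$$\varepsilon|I|\le\delta\Big\|\sum_{i\in I}\sigma_ig_i\Big\|\qquad\text{for all signs }\sigma.$$

The average of the last norm is $O(|I|^{1-1/r})$. This is the type inequality in $L_r^*$, or the triangle inequality if $r=\infty$. Hence $\varepsilon\lesssim n^{-s/d-1/r}$.

## 5. Comparative Analysis

For $p=r=2$, Bullins et al. [11] obtained the exponent in (13), up to logarithms, when $s\le d/2$. Example 2 covers the integers $s>d/2$ without logarithms. It also shows that the entropy of $K$ in $Y$ does not determine the rate: the entropy numbers have order $n^{-s/d}$ for all the spaces $L_r$ above, while the rate depends on $r$.

We now examine the condition $\beta>1$. Ordinary and sequential shattering are known to differ for threshold functions [29]. The following variant on a tree turns this difference into a lower bound for an oracle that also returns function values.

**Theorem 3.** *There are $A$, $C$ and $G$ satisfying (A1) such that, for all $n\ge1$,*

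$$\varphi_n(G)\le\frac en,\qquad \varphi_n\le c\,\frac{\sqrt{\log(n+1)}}{n},\qquad r_n\ge\frac13.$$

**Proof.** Let $\mathcal T$ be the set of nonempty finite sequences of positive integers. Take $X=\ell_1(\mathcal T)$, $Y=c_0(\mathcal T)$, and let $C$ be the unit ball. Let $Ae_u$ be the indicator of the initial segments of $u$, and let $G$ consist of the coordinate functionals.

*The residual.* Put $\tau=1/(6n+6)$, and treat the output as the query $y_{n+1}$. After seeing $y_t$, extend $v_{t-1}$ by one entry to a sequence $v_t$ with $|y_i(v_t)|\le\tau$ for all $i\le t$. Here $v_0$ is empty, and the choice is possible because $y_i\in c_0(\mathcal T)$. Define

$$q(y)=\max_{t\le n+1}\big(1-3\tau t-y(v_t)\big).$$

At $y_i$, every term with $t>i$ is strictly smaller than the $i$-th term. Thus the answer at $y_i$ depends only on $v_1,\dots,v_i$. We have $q(Ae_{v_{n+1}})<0$, but $q(y_{n+1})\ge\frac12-\tau\ge\frac13$.

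*Coordinate functionals.* Restrict to $n$ distinct coordinates $u_1,\dots,u_n$. Each $Ae_u$ becomes either zero or the restriction of some $Ae_{u_i}$. Ordered by length, these $n$ vectors form a triangular matrix with unit diagonal. The image of $K$ therefore has volume $2^n/n!$, and $\varphi_n(G)\le(n!)^{-1/n}\le e/n$.

*Arbitrary functionals.* Let $g_1,\dots,g_n$ lie in the unit ball of $\ell_1(\mathcal T)$ and be shattered with margin $\varepsilon>1/n$. Put $p_u=(g_i(Ae_u))_{i\le n}$. In the lexicographic order, the extensions of a fixed sequence form an interval. Hence, for $u_1<\dots<u_k$,

$$\|p_{u_1}\|_1+\sum_{j=2}^k\|p_{u_j}-p_{u_{j-1}}\|_1\le2n.$$

By Hadamard's inequality and the arithmetic–geometric mean inequality, any $n$ of the vectors $p_u$ have determinant at most $2^n$ in absolute value. Also, a maximal $1/n$-separated subset of them in $\ell_1^n$ has at most $2n^2+1$ elements. Let $P$ be its absolutely convex hull. The image of $K$ is symmetric and lies in $P+[-1/n,1/n]^n$. It follows that $P$ contains a cube of half-side $\varepsilon-1/n$.

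Choose a linear map $T$ such that $B$ is the smallest-volume ellipsoid containing $TP$. John's theorem gives $I=\sum_jc_jw_jw_j^{\mathsf T}$, where the $w_j$ are vertices of $TP$, $c_j\ge0$ and $\sum_jc_j=n$. By the Cauchy–Binet formula,

$$1\le\frac{n^n}{n!}\,4^n(\det T)^2.$$

Urysohn's inequality gives

$$\operatorname{vol}(TP)^{1/n}\lesssim\frac1n\,\mathbb E\max_{y\in TP}\langle Z,y\rangle\lesssim\frac{\sqrt{\log(n+1)}}n.$$

The last two estimates bound $\operatorname{vol}(P)^{1/n}$, and hence $\varepsilon-1/n$, as required. □

For deterministic methods, Corollary 1 therefore fails for every $0<\beta<1$, even when $G$ is the whole dual ball. For general norming sets it also fails at $\beta=1$.

## 6. Conclusions

We have shown that the fat-shattering widths of $A(C)$ determine every polynomial rate faster than $1/n$ for the SFP with half-space relaxations of $Q$, and for Lipschitz convex minimization. The result holds in all Banach spaces, with constants depending only on the exponent. Randomization does not improve these rates, and for deterministic methods the threshold $1/n$ cannot be lowered.

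Three points remain open: the exponent $\beta=1$ when $G$ is the whole dual ball, the logarithmic gap in Theorem 2, and an efficient construction of the norm in Lemma 9.
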